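\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\begin{document}
\title[The Law of a Fractional Diffusion Determines Its Flow]{The Law of a Fractional Diffusion Determines Its Drift and Its Stochastic Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what can be learned from independent copies of a multidimensional stochastic differential equation with multiplicative fractional noise, when all copies start at one point and are observed on a fixed time interval. For every Hurst parameter $H\in(1/4,1)$ other than $1/2$, the law of the solution determines the drift, and determines the diffusion matrix up to one constant orthogonal transformation. It therefore determines the law of the whole stochastic flow. This is false for Brownian motion. The number of driving noises is unknown and may exceed the dimension. The coefficients are smooth, and either elliptic or bracket-generating of constant rank. The proof extracts a partial correlation from the small-time rate function and inverts it by reflection positivity. As an application, the drift and the noise are consistently estimated together from discretely observed copies, with quadratic risk of order $1/N$ at generic points of identifiable parametric models.
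\end{abstract}
\maketitle

\section{Introduction}

Let $X$ be the solution of the $d$-dimensional stochastic differential equation (SDE)
\begin{equation}\label{sde}
X_t=x_0+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s,\quad t\in[0,T].
\end{equation}
Here $B$ is an $m$-dimensional fractional Brownian motion (fBm) of Hurst parameter $H\in(1/4,1)$, and $\sigma$ takes values in the $d\times m$ matrices. The equation is a Young equation if $H>1/2$. Otherwise it is driven by the canonical rough path above $B$ \cite{CQ02}.

Suppose that $N$ independent copies of $X$ are observed, with $x_0$ and $T$ fixed and $N\to\infty$. We ask which features of $(b,\sigma)$ can be recovered when neither coefficient is known.

This observation scheme was introduced for rough equations by Papavasiliou and Ladroue \cite{PL11}, who match expected signatures. For additive noise it was developed in \cite{CM21,M23}. Amorino, Coutin and Marie \cite{ACM25} treat multiplicative noise with $d=m=1$, $H>1/3$, a known $\sigma$, and a drift known up to a scalar factor. Their fixed-point estimator rests on a formula for the Malliavin derivative of $X$ from which $B$ has been eliminated. In higher dimension this derivative is $\mathbf J_t\mathbf J_s^{-1}\sigma(X_s)$, where $\mathbf J$ is the Jacobian of the flow. They therefore propose to enrich the data, so that each copy consists of $d+1$ solutions started at nearby points and driven by the same noise. We would like to know whether such data identify anything that ordinary copies do not, and whether $\sigma$ has to be known.

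For $H=1/2$ the answer is classical. The law of $X$ depends only on the generator, whose second-order part is $a=\sigma\sigma^\top$. The law of the flow also depends on the two-point function
\[
K(x,y)=\sigma(x)\sigma(y)^\top,
\]
and flows with the same generator can be very different \cite{B84,ELL99}. Solutions driven by a common noise are then indispensable.

For $H\neq1/2$ there is no generator, and we know of no general answer. Even for additive noise and one long trajectory, identifiability is imposed as a hypothesis and checked in special cases \cite{PTV20,HR23}. See \cite{ABP26} for a recent survey of inference for fractional diffusions.

Our main result, Theorem \ref{main}, shows that the Brownian case is the only exception. \emph{If $H\neq1/2$, the law of the solution from a single point, on an arbitrarily short interval, determines $H$, $b$ and $K$ everywhere.} Equivalently, it determines the equation up to a constant rotation of $B$. Ellipticity is sufficient for this, but it is not needed.

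The main difficulty arises when $m$ exceeds the rank of $\sigma$. The noise is then not a function of the path, and the law of $X$ depends on $K$ through a nonlinear filtering problem. Moreover, $K$ is not determined by its restriction to a neighborhood of the diagonal (Example \ref{examples}). So the local quantities given by power variations or stochastic Taylor expansions cannot suffice.

We use instead the rate function of the small-time large deviations. Consider a path that rests at $x$, moves quickly to $y$, and rests there. We perturb it very close to its two endpoints. In the limit, the mixed second derivative of the rate function is a partial correlation between the first and last innovations of a Gaussian process. We show that this is a strictly monotone function of the suitably normalized matrix $K(x,y)$. The drift does not appear in the rate function. We recover it at the next order, using Jensen's inequality under an exponentially tilted measure.

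Several ingredients come from elsewhere. The large deviation principle is that of \cite{MS06,FV10}, and it was applied to small-time density estimates in \cite{BOZ15}. Our perturbations come from the Wiener--Hopf factorization on a half-line \cite{E81}. The quantity that they measure is a continuous-time analogue of the partial autocorrelations studied in \cite{I00}. Reflection positivity of Riesz kernels is classical, see \cite{FL10}. The principle that nonlocality can help in an inverse problem is familiar from the fractional Calder\'on problem \cite{GSU20}.

Section \ref{prelim} introduces the rate function and states three propositions about it. Section \ref{results} contains the identification theorem and its statistical consequences. Section \ref{conclusion} discusses what remains open. All proofs are in Section \ref{proofs}, and Appendix \ref{notations} lists the notation.

\section{Probabilistic preliminaries}\label{prelim}

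Every model in this paper satisfies the following condition.

\begin{assumption}\label{ass}
The maps $b$ and $\sigma$ belong to $C_b^\infty$, that is, they are bounded together with all their derivatives. The rank $k$ of $\sigma(x)$ does not depend on $x$. The columns of $\sigma$ and their iterated Lie brackets span $\R^d$ at every point.
\end{assumption}

The last two conditions hold whenever $a$ is everywhere invertible. By the Chow--Rashevskii theorem, any two points are joined by a finite concatenation of integral curves of the columns of $\pm\sigma$.

In this section $H\neq1/2$ is fixed and $\alpha=H-1/2$. A tilde denotes the objects attached to a second model $(\wt b,\wt\sigma)$ with the same $H$, $x_0$ and $T$.

\subsection{Function spaces}
For $|r|<1/2$, let $\dot H^r$ be the completion of $C_c^\infty(\R)$ for the norm $\||D|^rg\|_{L^2}$. For a compact interval $J$, let $\dot H^r_J$ be the subspace of elements supported in $J$. We use the same symbols for vector-valued elements. The bracket $\langle\cdot,\cdot\rangle$ extends the scalar product of $L^2$, and $\check g(t)=g(-t)$. We need the following standard facts \cite{S67,E81}.

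\begin{itemize}
\item[(S1)] Indicators of intervals, bounded or not, are uniformly bounded multipliers of $\dot H^r$. Hence a function of bounded variation is a multiplier, with norm controlled by its supremum plus its total variation. For $g\in\dot H^r$, we have $\one_Jg\to0$ as $|J|\to0$, and $\one_{[-R,R]}g\to g$ as $R\to\infty$. By scaling, $\|\one_J\|_{\dot H^r}$ is proportional to $|J|^{1/2-r}$.
\item[(S2)] Smooth functions supported inside $J$ are dense in $\dot H^r_J$, whose dual is $\dot H_J^{-r}$. The H\"older space $C^\gamma(J)$ acts continuously on $\dot H_J^r$ by multiplication if $\gamma>|r|$. If $r<r'<1/2$, then $\|g\|_{\dot H^r}\lesssim|J|^{r'-r}\|g\|_{\dot H^{r'}}$ on $\dot H^{r'}_J$.
\item[(S3)] The Fourier multiplier $D_\pm^r$ with symbol $(\pm i\omega)^r$ is the convolution with the distribution $(\pm t)_+^{-1-r}/\Gamma(-r)$. Thus $D_+^r$ preserves support in $[t,\infty)$, and $D_-^r$ preserves support in $(-\infty,t]$.
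\end{itemize}

Put
\[
\cH=\dot H^{-\alpha},\qquad\cV=\dot H^\alpha,\qquad Q=|D|^{-2\alpha}=D_+^{-\alpha}D_-^{-\alpha}.
\]
The operator $Q$ is an isometry from $\cH$ onto $\cV$. Away from the diagonal its kernel is $\mathfrak c_\alpha|t-t'|^{2\alpha-1}$, where $\mathfrak c_\alpha$ is nonzero and has the sign of $\alpha$. This is the property that fails for $H=1/2$. After multiplying $B$ by a constant that depends only on $H$, we may assume that $\int g\cdot dB$ has variance $\|g\|_\cH^2$.

Fix $\gamma<H$, with $\gamma>1/4$ if $H<1/2$ and $\gamma>1/2$ if $H>1/2$. In both cases $\gamma>|\alpha|$. We use two groups of results on $\gamma$-H\"older geometric rough paths.

\begin{itemize}
\item[(R1)] The solution of an equation with $C_b^\infty$ coefficients, as an element of $C^\gamma(J)$, is continuous in the driver and in the coefficients. If the coefficients depend smoothly on a finite-dimensional parameter, the solution is differentiable in this parameter, with a jointly continuous derivative \cite[Chapters 10--12]{FV10}. When the driver is $B$, this derivative has moments of all orders, locally uniformly in the parameter \cite{CLL13}.
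\item[(R2)] The Cameron--Martin paths of $B$ on $J$ are the primitives of the elements $v\in\cV$, with the quotient norm. They have finite $q$-variation for some $q<2$. The equation $\dot\phi=\sigma(\phi)v$ therefore makes sense as a Young equation, and its product agrees with that of (S2). As $\eps\to0$, the rough path above $\eps^HB$ satisfies a large deviation principle with speed $\eps^{-2H}$. The rate function is good, equals half the squared norm on lifts of Cameron--Martin paths, and is infinite elsewhere \cite{MS06}, \cite[Chapter 15]{FV10}.
\end{itemize}

\subsection{The energy of a path}
For a continuous path $\phi:J\to\R^d$ with any starting point, define
\[
I(\phi)=\inf\left\{\tfrac12\|v\|_\cV^2:\dot\phi=\sigma(\phi)v\text{ on }J\right\}.
\]

\begin{proposition}\label{energy}
If $X$ and $\wt X$ have the same law, then $I=\wt I$ on all paths, whatever their interval and starting point. Moreover, $I=\wt I$ implies $a=\wt a$.
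\end{proposition}

The range of $a$ is a smooth vector bundle over $\R^d$, so it is trivial. We can therefore write $a=UU^\top$, where $U$ is a smooth $d\times k$ matrix of rank $k$. With $U^+=(U^\top U)^{-1}U^\top$, set
\[
L=U^+\sigma,\qquad C(x,y)=L(x)L(y)^\top.
\]
Then $\sigma=UL$, $LL^\top=\mathrm{Id}_k$ and $K(x,y)=U(x)C(x,y)U(y)^\top$. When $a=\wt a$, we use the same $U$ in both models.

A smooth path is called \emph{horizontal} if $\dot\phi=U(\phi)u$ for a smooth $u:J\to\R^k$, which we extend by zero. For such a path, define
\[
S=\one_JL(\phi),\qquad\Sigma=SQS^\top:\cH_J\to\cV_J.
\]
Thus $\Sigma$ is the covariance operator of the Gaussian noise $L(\phi_t)\dot B_t$. For $\lambda\in\cH_J$ we have $\langle\lambda,\Sigma\lambda\rangle=\|S^\top\lambda\|_\cH^2$ and $\lambda=SS^\top\lambda$. By (S1), $\Sigma$ is coercive, and the norm of its inverse is bounded in terms of the total variation of $L(\phi)$. The constraint in the definition of $I$ reads $Sv=u$. Its solution of minimal norm gives
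\begin{equation}\label{quadratic}
I(\phi)=\tfrac12\langle u,\Sigma^{-1}u\rangle,\qquad v=QS^\top\lambda,\qquad\lambda=\Sigma^{-1}u.
\end{equation}

For each $\phi$, the energy gives only one value of the quadratic form $\Sigma^{-1}$, because $u$ cannot be changed without changing $\Sigma$. The next proposition, which is the core of the paper, says that these values are enough.

\begin{proposition}\label{kernel}
If $I=\wt I$, then $K=\wt K$ on $\R^d\times\R^d$.
\end{proposition}

The last proposition supplies the information on the drift that is missing from $I$.

\begin{proposition}\label{orthogonality}
Suppose that $\sigma=\wt\sigma$ and that $X$ and $\wt X$ have the same law. Let $\phi\in C^\gamma(J)$ start at $x_0$, and let $p\in\cH_J$ be such that
\[
\dot\phi=\sigma(\phi)v\quad\text{with}\quad v=Q(\sigma(\phi)^\top p).
\]
Then $\langle p,(\wt b-b)(\phi)\rangle=0$.
\end{proposition}

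\section{Identification and estimation of the coefficients}\label{results}

\subsection{The identification theorem}
Write $X_t(x)$ for the solution started at $x$. When two models have different numbers of noises, we add zero columns so that both have $m$.

\begin{theorem}\label{main}
Let $(b,\sigma)$ and $(\wt b,\wt\sigma)$ satisfy Assumption \ref{ass}. Let their Hurst parameters be $H,\wt H\in(1/4,1)$, with $H\neq1/2$. The following are equivalent.
\begin{enumerate}
\item For one $x_0\in\R^d$ and one $T>0$, the processes $X(x_0)$ and $\wt X(x_0)$ have the same law on $[0,T]$.
\item $H=\wt H$, $b=\wt b$ and $K=\wt K$.
\item $H=\wt H$, $b=\wt b$ and $\wt\sigma=\sigma O$ for a constant orthogonal matrix $O$.
\item The flows $(X_t(x))_{t\geq0,x\in\R^d}$ and $(\wt X_t(x))_{t\geq0,x\in\R^d}$ have the same law.
\end{enumerate}
\end{theorem}

\begin{remark}
Two consequences bear on the questions of the introduction.
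\begin{enumerate}
\item The law of $X$ determines the joint law of $(X,\mathbf J)$, the laws of all multi-point motions, and the Lyapunov exponents whenever they exist. The common-noise data proposed in \cite{ACM25} may be convenient for computation, but they identify nothing more than ordinary copies.
\item The law of $X$ determines the effective number of noises, that is, the dimension of the real vector space spanned by the columns of $\sigma$ as vector fields. In particular, a scalar equation with two linearly independent noise coefficients never has the law of a scalar equation with one noise.
\end{enumerate}
\end{remark}

\begin{example}\label{examples}
The first two examples show that the theorem fails for $H=1/2$. The third shows that it is not a local statement.
\begin{enumerate}
\item Let $d=1$, $b=0$ and $\sigma(x)=(\cos cx,\sin cx)$, so that $K(x,y)=\cos c(x-y)$. For $H=1/2$, $X$ is a standard Brownian motion for every $c$, although the Lyapunov exponent is $-c^2/2$. For every other $H$, the law of $X$ determines $|c|$.
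\item Let $d=m=2$, let $\sigma(x)$ be the rotation of angle $x_1$, and let $b=(0,-1/2)$. For $H=1/2$, the Stratonovich correction cancels $b$, and $X$ has the same law as in the model $(0,\mathrm{Id})$. So even the drift is not identified.
\item Let $d=1$ and $m=3$. Let $\sigma(x)$ be a unit row vector that turns from $e_1$ to $e_2$ on $[-2,-1]$, turns back to $e_1$ on $[1,2]$, and is locally constant elsewhere. Both turns lie in the plane of $e_1$ and $e_2$. Define $\wt\sigma$ by replacing $e_1$ with $e_3$ on $[1,\infty)$. Then $K(x,y)=\wt K(x,y)$ whenever $|x-y|\leq2$, but $K(-2,2)=1$ and $\wt K(-2,2)=0$. For $H\neq1/2$, the two laws differ for every $x_0$, every $T$ and every choice of drifts.
\end{enumerate}
\end{example}

\subsection{Estimation from discretely observed copies}
Fix $H\neq1/2$ and an upper bound $m$ on the number of noises. Let $(b_\theta,\sigma_\theta)$ be a family of models indexed by a compact metric space $\Theta$. We assume that the family is bounded in $C_b^\infty$ and continuous in $\theta$ for locally uniform convergence. A nonparametric example is the set of all $(b,\sigma)$ with $a\geq c\,\mathrm{Id}$, where $c>0$, and with a prescribed bound on the derivatives of each order.

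Let $G_1,G_2,\dots$ enumerate the functionals $z\mapsto\exp(i\sum_lq_l\cdot z_{t_l})$, where the sum is finite, $q_l\in\mathbb Q^d$, and $t_l/T\in[0,1]$ is dyadic. Given copies $X^1,\dots,X^N$ with parameter $\theta_0$, set
\[
\mu_j(\theta)=\E_\theta(G_j(X)),\qquad\widehat\mu_j=\frac1N\sum_{i=1}^NG_j(X^i).
\]
Let $\widehat\theta_{N,n}$ be a measurable minimizer over $\Theta$ of $\sum_{j\leq n}4^{-j}|\widehat\mu_j-\mu_j(\theta)|^2$. This is an ordinary minimum distance estimator. It uses each path at finitely many times and involves no stochastic integral.

\begin{proposition}\label{estimation}
Let $T>0$ be arbitrary.
\begin{enumerate}
\item Let $n_N\to\infty$ at any speed, and write $\widehat\theta=\widehat\theta_{N,n_N}$. For every $\theta_0\in\Theta$, almost surely, $b_{\widehat\theta}\to b_{\theta_0}$ and $K_{\widehat\theta}\to K_{\theta_0}$ locally uniformly, together with all derivatives.
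\item Suppose that $\Theta\subset\R^{d'}$, that the coefficients are $C_b^\infty$ jointly in $(\theta,x)$, and that $\theta\mapsto(b_\theta,K_\theta)$ is injective. For every $\theta_0$ in a dense open subset of the interior of $\Theta$, there are $n_0$ and $\mathfrak c$ such that
\[
\E(|\widehat\theta_{N,n}-\theta_0|^2)\leq\frac{\mathfrak c}N,\qquad N\geq1,\quad n\geq n_0.
\]
\end{enumerate}
\end{proposition}

In the second statement a fixed finite observation grid suffices. Neither statement requires a sign condition on the coefficients or a small time horizon.

\section{Concluding remarks and perspectives}\label{conclusion}

Under Assumption \ref{ass}, the rotation invariance of $B$ is the only obstruction to identifying a fractional SDE from independent copies. The proof uses only the law of $X$ on arbitrarily small initial intervals.

Two questions are left open. The first is to remove the constant rank condition, and to allow brackets with the drift, as in kinetic equations. In the latter case the noise alone need not connect two points, so the small-time rate function is no longer enough.

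The second is quantitative. We obtain no nonparametric rate, and we do not know whether the exceptional set in Proposition \ref{estimation}(2) is empty when $\theta\mapsto(b_\theta,K_\theta)$ is an immersion. Example \ref{examples} suggests that any stability estimate must deteriorate as $H\to1/2$.

\section{Proofs}\label{proofs}

We first show that the law determines the energy. We then construct the boundary perturbations and use them to recover $K$. Next we prove Proposition \ref{orthogonality}, and apply the same perturbations to it to recover $b$. The statistical statement comes last.

\subsection{Proof of Proposition \ref{energy}}

{\bf Step 1 (paths starting at $x_0$).} Fix $\ell>0$. Let $X^\eps$ solve (\ref{sde}) on $[0,\ell]$ with drift $\eps b$ and driver $\eps^HB$. By self-similarity it has the law of $(X_{\eps t})_{t\leq\ell}$. So $X^\eps$ and $\wt X^\eps$ have the same law once $\eps\ell\leq T$.

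By (R1), $X^\eps$ is a continuous function of the pair formed by $\eps$ and the driver. By (R2) and the contraction principle, it satisfies a large deviation principle whose rate function is $I$ on paths starting at $x_0$. Rate functions are unique \cite[Lemma 4.1.4]{DZ98}, so $I=\wt I$ on these paths. Both energies are invariant under time translations.

\medskip\noindent
{\bf Step 2 (other starting points).} For any $\phi:[0,\ell]\to\R^d$, we claim that
\begin{equation}\label{freestart}
I(\phi)=\inf\{I(\Phi):\tau>0,\ \Phi:[-\tau,\ell]\to\R^d,\ \Phi_{-\tau}=x_0,\ \Phi|_{[0,\ell]}=\phi\}.
\end{equation}
Every control for $\Phi$ is a control for $\phi$, so $I(\phi)\leq I(\Phi)$.

Conversely, let $v$ be a control for $\phi$ and let $R>\ell$. Solve the equation with control $v$ backwards from $\phi_0$ to time $-R$, and call the resulting point $x'$. Some step function $w$ on $[0,1]$ steers $x_0$ to $x'$. So does its rescaling $w_\tau(t)=\tau^{-1}w((t+R+\tau)/\tau)$ on $[-R-\tau,-R]$, and $\|w_\tau\|_\cV=\tau^{-H}\|w\|_\cV$. The control $w_\tau+\one_{[-R,R]}v$ thus produces an extension of $\phi$ starting at $x_0$. By (S1), its norm tends to $\|v\|_\cV$ when $\tau\to\infty$ and then $R\to\infty$.

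This proves (\ref{freestart}). The same formula holds in the second model, so $I=\wt I$ on all paths.

\medskip\noindent
{\bf Step 3 (the matrix $a$).} Take $F\in C_b^\infty$ with $F(x)=0$ and $\nabla F(x)=\xi$. If $\phi$ starts at $x$ and has control $v$ on $[0,1]$, then
\[
F(\phi_1)=\langle\one_{[0,1]}\sigma(x)^\top\xi,v\rangle+O(\|v\|_\cV^2).
\]
This is Young's estimate when $\|v\|_\cV\leq1$, and it follows from the boundedness of $F$ otherwise. Hence, as $\tau\to0$,
\[
\inf_{\phi_0=x}\{I(\phi)-\tau F(\phi_1)\}=-\frac{\tau^2}2\|\one_{[0,1]}\|_\cH^2\,\xi^\top a(x)\xi+o(\tau^2).
\]
So $I$ determines $a$.\hfill$\Box$

\subsection{Boundary perturbations}\label{probes}

Let $J=[-1,1]$ and fix $x,y\in\R^d$. Reparametrizing a concatenation of integral curves gives a smooth horizontal path $\pi$ equal to $x$ on $(-\infty,0]$ and to $y$ on $[1,\infty)$. For $t_0\in\{-1,0\}$ and $\eta\in(0,1/4]$, set
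\[
\phi^\eta_t=\pi((t-t_0)/\eta),\quad t\in J.
\]
Let $\phi^0$ be the step function equal to $x$ before $t_0$ and to $y$ after $t_0$. The operators $S_\eta$ and $\Sigma_\eta$ make sense for all $\eta\in[0,1/4]$. The total variation of $L(\phi^\eta)$ is bounded uniformly in $\eta$, and $S_\eta-S_0$ is supported in an interval of length $\eta$. By (S1), $S_\eta\to S_0$ strongly on $\cV$ and $S_\eta^\top\to S_0^\top$ strongly on $\cH$. Therefore
\begin{equation}\label{strong}
\sup_{\eta\in[0,1/4]}\|\Sigma_\eta^{-1}\|<\infty,\qquad\Sigma_\eta^{-1}\to\Sigma_0^{-1}\text{ strongly as }\eta\to0.
\end{equation}

Take $\zeta\in C_c^\infty((-1,0))$ with integral one. For $\delta<1/8$, let $\zeta_\delta(t)=\delta^{-1}\zeta((t-1)/\delta)$ and
\[
n_\delta=D_-^\alpha\zeta_\delta,\qquad f_\delta=Qn_\delta=D_+^{-\alpha}\zeta_\delta,\qquad\psi_\delta(t)=\one_J(t)\int_{-1}^tf_\delta.
\]
The functions $n_\delta\in\cH$ and $f_\delta\in\cV$ are smooth. By (S3), $n_\delta$ vanishes on $[1,\infty)$ and $f_\delta$ vanishes on $(-\infty,1-\delta]$. Thus $\psi_\delta$ is supported in $[1-\delta,1]$. By scaling, its supremum and total variation are $O(\delta^\alpha)$.

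Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. Split
\[
f_\delta=Q\nu_\delta+\rho_\delta,\qquad\nu_\delta=\chi n_\delta,\qquad\rho_\delta=Q((1-\chi)n_\delta).
\]
These functions have the following properties as $\delta\to0$.

\begin{itemize}
\item[(P1)] The function $(1-\chi)n_\delta$ converges in $\cH$, and $\rho_\delta$ converges in $\cV$ and in $C^\infty_{\rm loc}$.
\item[(P2)] The function $\nu_\delta$ is supported in $[1/2,1]$ and converges as a distribution to some $\nu\notin\cH$.
\end{itemize}

Indeed, by (S3), $(1-\chi)n_\delta$ and each of its derivatives converge pointwise, and are dominated by a multiple of $(1+|t|)^{-1-\alpha}$. They therefore converge in $L^2$, and also in $L^1$ if $\alpha>0$. In both cases they all converge in $\cH$, which gives (P1). Next, $n_\delta$ converges to a distribution whose Fourier transform has modulus $|\omega|^\alpha$. This distribution is not in $\cH$, so (P2) follows from (P1).

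For $\xi_+\in\R^k$, put
\[
F_+=\one_Jf_\delta\xi_+,\qquad R_+=\rho_\delta S_\eta L(y)^\top\xi_+.
\]
The path equals $y$ on the supports of $\nu_\delta$ and $\one_Jf_\delta$. Hence
$\Sigma_\eta(\nu_\delta\xi_+)=(f_\delta-\rho_\delta)S_\eta L(y)^\top\xi_+=F_+-R_+$, that is,
\begin{equation}\label{parametrix}
\Sigma_\eta^{-1}F_+=\nu_\delta\xi_++\Sigma_\eta^{-1}R_+.
\end{equation}
By (P1) and (\ref{strong}), the last term converges in $\cH$ as $\delta\to0$, uniformly in $\eta\in[0,1/4]$.

The next lemma will show that the effect of the perturbation on $\Sigma$ is negligible.

\begin{lemma}\label{boundary}
Fix $\eta>0$, and let $\lambda$ and $v$ be attached to $\phi^\eta$ by (\ref{quadratic}). Then
\[
\|\psi_\delta\lambda\|_\cH+\|\psi_\delta v\|_\cV\to0\quad\text{as }\delta\to0.
\]
\end{lemma}

\begin{proof}
As a multiplier, $\psi_\delta$ has norm $O(\delta^\alpha)$. This settles the case $\alpha>0$. Suppose that $r=-\alpha\in(0,1/4)$, and write $J_\delta=[1-\delta,1]$. It suffices to prove that $\|\one_{J_\delta}v\|_\cV$ and $\|\one_{J_\delta}\lambda\|_\cH$ are $o(\delta^r)$.

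Let $g=S_\eta^\top\lambda\in\cH_J\subset L^2$, so that $v=Qg$. The path rests at $y$ on $(1/4,1)$, hence $L(y)v=0$ there. With $P=\mathrm{Id}-L(y)^\top L(y)$, this gives $v=Q(Pg)$ on $(1/4,1)$. Since $Pg$ is supported in $[-1,1/4]$, the function $Q(Pg)$ is smooth on $[1/2,1]$. By (S1), $\|\one_{J_\delta}v\|_\cV=O(\delta^{1/2+r})$.

Now let $g_0=L(y)g$. Then $\chi g_0=\chi\lambda$, and $Qg_0=0$ on $(1/4,1)$. Write
\[
Q(\chi\lambda)=\chi Qg_0+h,\qquad h=[Q,\chi]g_0.
\]
The first term belongs to $\cV$ and is supported in $[1,\infty)$. The kernel of the commutator is bounded by a multiple of $\min(1,|t-t'|)|t-t'|^{-1-2r}$, which is integrable. Hence $h\in L^2$.

Apply $D_+^{-r}$ to this identity. By (S3), $D_-^r(\chi\lambda)=D_+^{-r}h$ on $(-\infty,1)$. The left-hand side belongs to $L^2$ and vanishes on $(1,\infty)$, so
\[
D_-^r(\chi\lambda)=\one_{(-\infty,1]}D_+^{-r}h.
\]
The right-hand side is in $\dot H^r$ by (S1), and therefore $\chi\lambda\in\dot H^{2r}$. Since $2r<1/2$, (S2) and (S1) give
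\[
\|\one_{J_\delta}\lambda\|_{\dot H^r}\lesssim\delta^r\|\one_{J_\delta}\chi\lambda\|_{\dot H^{2r}}=o(\delta^r).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{kernel}}\label{proofkernel}

By Proposition \ref{energy}, $a=\wt a$. The two models thus have the same $U$ and the same horizontal paths. Fix $x,y$, and write $C=C(x,y)$. We must show that $C=\wt C$.

We use Section \ref{probes} with $t_0=0$. Time reversal preserves $\cH$, $\cV$ and $Q$. So (\ref{parametrix}) and Lemma \ref{boundary} also hold at the left endpoint, with $\check\nu_\delta$, $\check\psi_\delta$ and
\[
F_-=\one_J\check f_\delta\xi_-,\qquad R_-=\check\rho_\delta S_\eta L(x)^\top\xi_-,\qquad\xi_-\in\R^k.
\]

\medskip\noindent
{\bf Step 1 (the partial correlation).} Define
\[
\mathfrak r(\eta,\delta)=\langle F_-,\Sigma_\eta^{-1}F_+\rangle.
\]
The supports of $F_-$ and $\nu_\delta$ are disjoint. Using (\ref{parametrix}) at both endpoints, we obtain
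\[
\mathfrak r(\eta,\delta)=\langle\Sigma_\eta^{-1}F_-,R_+\rangle=\langle\check\nu_\delta,\rho_\delta\rangle\,\xi_-^\top C\xi_++\langle\Sigma_\eta^{-1}R_-,R_+\rangle.
\]
By (P1), (P2) and (\ref{strong}), this has a limit $\mathfrak r(\eta)$ as $\delta\to0$, uniformly in $\eta\in[0,1/4]$. For fixed $\delta$, $\mathfrak r(\cdot,\delta)$ is continuous at $0$ by (\ref{strong}). Hence
\begin{equation}\label{interchange}
\mathfrak r(\eta)\to\mathfrak r(0)\quad\text{as }\eta\to0.
\end{equation}

\medskip\noindent
{\bf Step 2 (the energy determines $\mathfrak r$).} Fix $\eta>0$ and drop it from the notation for $\phi$, $S$ and $\Sigma$. For small $\tau=(\tau_-,\tau_+)$, let $\phi(\tau)$ be the horizontal path with control $u+\tau_-F_-+\tau_+F_+$ that agrees with $\phi$ at time $0$.

This path coincides with $\phi$ on $[-1+\delta,1-\delta]$. At a time $t\geq1-\delta$, it is the image of $y$ under the flow of $U\xi_+$ at time $\tau_+\psi_\delta(t)$. A similar description holds near $-1$. So $S$ is a smooth function of $\tau$ with values in the functions of bounded variation. Its mixed second derivative vanishes, and its first derivatives at $\tau=0$ are
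\[
S_+=\psi_\delta M_+,\qquad S_-=\check\psi_\delta M_-,
\]
for constant matrices $M_\pm$ that do not depend on $\delta$.

Put
\[
e_\pm=(\partial_{\tau_\pm}\Sigma)\lambda=S_\pm v+SQS_\pm^\top\lambda.
\]
Differentiating (\ref{quadratic}) gives
\begin{equation}\label{firstvariation}
\partial_{\tau_\pm}\lambda=\Sigma^{-1}(F_\pm-e_\pm),\qquad\partial_{\tau_+}I=\langle F_+,\lambda\rangle-\tfrac12\langle\lambda,(\partial_{\tau_+}\Sigma)\lambda\rangle.
\end{equation}
Hence, at $\tau=0$,
\begin{equation}\label{secondvariation}
\partial_{\tau_-}\partial_{\tau_+}I(\phi(\tau))=\langle F_--e_-,\Sigma^{-1}(F_+-e_+)\rangle-\langle S_-^\top\lambda,QS_+^\top\lambda\rangle.
\end{equation}

Let $\delta\to0$. By Lemma \ref{boundary}, $S_\pm^\top\lambda\to0$ in $\cH$ and $e_\pm\to0$ in $\cV$. So the last term of (\ref{secondvariation}) and $\langle e_-,\Sigma^{-1}e_+\rangle$ tend to zero.

The cross terms need more care, because $F_\pm$ is unbounded in $\cV$. The supports of $\check\nu_\delta$ and $S_+$ are disjoint, and $Q\check\nu_\delta=-\check\rho_\delta$ on $[1/2,1]$. By (\ref{parametrix}) at the left endpoint,
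\[
\langle\Sigma^{-1}F_-,e_+\rangle=-\langle\check\rho_\delta L(x)^\top\xi_-,S_+^\top\lambda\rangle+\langle\Sigma^{-1}R_-,e_+\rangle.
\]
This tends to zero, since $\check\rho_\delta$ and $R_-$ are bounded in $\cV$. The other cross term is symmetric.

Thus (\ref{secondvariation}) converges to $\mathfrak r(\eta)$. The paths $\phi(\tau)$ are the same in both models, so $\mathfrak r(\eta)=\wt{\mathfrak r}(\eta)$ for $\eta>0$. By (\ref{interchange}),
\begin{equation}\label{equalr}
\mathfrak r(0,\delta)-\wt{\mathfrak r}(0,\delta)\to0\quad\text{as }\delta\to0,\text{ for all }\xi_-,\xi_+.
\end{equation}

\medskip\noindent
{\bf Step 3 (reflection positivity).} Let $\mathcal K$ be the space of scalar elements of $\cH$ supported in $[0,1]$. Define a self-adjoint operator $A$ on $\mathcal K$ by
\[
(g,Ag')_\cH=(\check g,g')_\cH.
\]
By (S1),
\[
\|g\|_\cH^2\lesssim\|g\pm\check g\|_\cH^2=2\|g\|_\cH^2\pm2(g,Ag)_\cH,
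\]
so $\|A\|<1$.

For $g\in C_c^\infty((0,1))$, the quantity $(g,Ag)_\cH$ is the integral of $g(t)g(t')$ against
\[
\mathfrak c_\alpha(t+t')^{2\alpha-1}=\frac{\mathfrak c_\alpha}{\Gamma(1-2\alpha)}\int_0^\infty e^{-zt}e^{-zt'}z^{-2\alpha}dz.
\]
By density and Fatou's lemma, every $g\in\mathcal K$ satisfies
\begin{equation}\label{positivity}
\operatorname{sgn}(\alpha)(g,Ag)_\cH\geq\frac{|\mathfrak c_\alpha|}{\Gamma(1-2\alpha)}\int_0^\infty\langle g,e^{-z\cdot}\rangle^2z^{-2\alpha}dz.
\end{equation}
In particular, $\operatorname{sgn}(\alpha)A$ is a nonnegative operator.

Let $g_\delta$ be the orthogonal projection of $n_\delta$ onto $\mathcal K$, so that $\langle f_\delta,g\rangle=(g_\delta,g)_\cH$ for $g\in\mathcal K$. Set
\[
\mathfrak m_j(\delta)=\operatorname{sgn}(\alpha)(g_\delta,A^{2j+1}g_\delta)_\cH\geq0,\qquad j\geq0.
\]
The difference $g_\delta-\nu_\delta$ is the projection of $(1-\chi)n_\delta$, and it converges in $\mathcal K$ by (P1). By (P2), $g_\delta$ converges to a distribution supported in $[0,1]$ which is not in $\cH$, and hence is not zero. Its Laplace transform is a nonzero entire function. So (\ref{positivity}) and Fatou's lemma yield
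\begin{equation}\label{nondegenerate}
\liminf_{\delta\to0}\mathfrak m_0(\delta)>0.
\end{equation}

\medskip\noindent
{\bf Step 4 (inversion).} Write an element of $\cH_J$ as $\lambda=\check\lambda_-+\lambda_+$ with $\lambda_\pm\in\mathcal K^k$. Then
\[
\langle\lambda,\Sigma_0\lambda\rangle=\|\lambda_-\|_\cH^2+\|\lambda_+\|_\cH^2+2(\lambda_-,(A\otimes C)\lambda_+)_\cH.
\]
In these coordinates $\Sigma_0$ is the block operator with identity on the diagonal, and with off-diagonal entries $A\otimes C$ and $A\otimes C^\top$. Since $\|A\|<1$ and $\|C\|\leq1$, we can invert it by a Neumann series. The off-diagonal block of the inverse gives
\[
\mathfrak r(0,\delta)=-\operatorname{sgn}(\alpha)\,\xi_-^\top\mathcal T_\delta(C)\xi_+,\qquad\mathcal T_\delta(C)=\sum_{j\geq0}\mathfrak m_j(\delta)\,C(C^\top C)^j.
\]
The map $\mathcal T_\delta$ does not depend on the model.

For the Frobenius scalar product, $C\mapsto C(C^\top C)^j$ is the gradient of $\operatorname{tr}((C^\top C)^{j+1})/(2j+2)$. This function is a multiple of a power of a Schatten norm, so it is convex and its gradient is monotone. Keeping only the term $j=0$, we get
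\[
\operatorname{tr}\big((\mathcal T_\delta(C)-\mathcal T_\delta(\wt C))^\top(C-\wt C)\big)\geq\mathfrak m_0(\delta)\operatorname{tr}\big((C-\wt C)^\top(C-\wt C)\big).
\]
The left-hand side tends to zero by (\ref{equalr}). By (\ref{nondegenerate}), $C=\wt C$.\hfill$\Box$

\subsection{Proof of Proposition \ref{orthogonality}}

We may take $J=[0,\ell]$. Let $\beta=\wt b-b$, and suppose that $\langle p,\beta(\phi)\rangle\neq0$. After exchanging the two models if necessary, this number is positive.

\medskip\noindent
{\bf Step 1 (a functional that selects $\phi$).} Take smooth $p_n$, supported inside $J$, with $p_n\to p$ in $\cH$. By (S2), the functional
\[
\Phi_n(z)=\tfrac12\|\sigma(z)^\top p_n\|_\cH^2+\langle\dot p_n,z\rangle+\|z-\phi\|_{L^2(J)}^2
\]
is continuously differentiable on $C^\gamma(J)$. For $w\in\cV$ and $\tau\in\R$, let $z=z(w,\tau)$ solve $\dot z=\sigma(z)w+\tau\beta(z)$ from $x_0$. Integrating by parts and completing the square gives
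\begin{equation}\label{square}
\tfrac12\|w\|_\cV^2+\Phi_n(z)=\tfrac12\|w-Q(\sigma(z)^\top p_n)\|_\cV^2+\|z-\phi\|_{L^2(J)}^2-\tau\langle p_n,\beta(z)\rangle.
\end{equation}
At $(w,\tau)=(v,0)$, the value of (\ref{square}) is a number $o_n\geq0$ that tends to zero.

Choose a bounded smooth function $\kappa$ with $\kappa'>0$, with $\kappa(t)\geq\min(t,1)$ everywhere, and with $\kappa(t)=t$ near $-\frac12\|v\|_\cV^2$. Let $\mathcal M_n$ be the set of minimizers of
\[
w\mapsto\tfrac12\|w\|_\cV^2+\kappa(\Phi_n(z(w,0))).
\]
By (R1) and (R2), the corresponding rough paths form a nonempty compact set. For large $n$ the minimum is at most $o_n<1$. Since $\kappa$ is bounded, the sets $\mathcal M_n$ lie in a fixed ball of $\cV$. Also $\kappa(\Phi_n)<1$ on $\mathcal M_n$, which forces $\Phi_n\leq\kappa(\Phi_n)$ there. So the right-hand side of (\ref{square}) at $\tau=0$ is at most $o_n$ on $\mathcal M_n$.

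When $w$ ranges over a ball, $z(w,0)$ and $\partial_\tau z(w,0)$ stay in compact subsets of $C^\gamma(J)$, again by (R1) and (R2). Consequently, uniformly over $w\in\mathcal M_n$,
\[
z(w,0)\to\phi\text{ in }C^\gamma(J),\qquad w-Q(\sigma(z(w,0))^\top p_n)\to0\text{ in }\cV.
\]
Differentiate (\ref{square}) at $\tau=0$. The derivatives of the two squares tend to zero, so
\[
\partial_\tau\Phi_n(z(w,\tau))|_{\tau=0}\to-\langle p,\beta(\phi)\rangle<0
\]
uniformly on $\mathcal M_n$. Fix $n$ so large that this derivative is negative on $\mathcal M_n$, and put $\Psi=\kappa\circ\Phi_n$.

\medskip\noindent
{\bf Step 2 (Jensen's inequality).} Drive $X^\eps$ and $\wt X^\eps$ by the same noise $\eps^HB$, and set
\[
W_\eps=\frac{\Psi(\wt X^\eps)-\Psi(X^\eps)}\eps,\qquad d\mathbb P_\eps=\frac{\exp(-\eps^{-2H}\Psi(X^\eps))}{\E(\exp(-\eps^{-2H}\Psi(X^\eps)))}\,d\mathbb P.
\]
The two drifts differ by $\eps\beta$. By (R1), $W_\eps$ is therefore a function of $\eps$ and of the driver that extends continuously to $\eps=0$. At $\eps=0$ and at the lift of $w$, its value is $\partial_\tau\Psi(z(w,\tau))|_{\tau=0}$, which is negative on $\mathcal M_n$.

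By compactness, there are $c>0$ and an open neighborhood $\mathcal U$ of the lift of $\mathcal M_n$ such that $W_\eps\leq-c$ whenever $\eps$ is small and the driver lies in $\mathcal U$. By Varadhan's lemma \cite[Section 4.3]{DZ98}, the driver lies outside $\mathcal U$ with $\mathbb P_\eps$-probability at most $\exp(-c'\eps^{-2H})$, for some $c'>0$. Since $|W_\eps|\leq2\|\kappa\|_\infty/\eps$, we have $\E_\eps(W_\eps)<0$ for small $\eps$.

But $X^\eps$ and $\wt X^\eps$ have the same law. Hence
\[
1=\E_\eps(\exp(-\eps^{1-2H}W_\eps))\geq\exp(-\eps^{1-2H}\E_\eps(W_\eps))>1,
\]
a contradiction.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

If $K=\wt K$, the assignment $\sigma(x)^\top\xi\mapsto\wt\sigma(x)^\top\xi$ preserves scalar products. It extends to an orthogonal map of $\R^m$, so (2) implies (3). The rough path above $B$ is invariant in law under orthogonal maps, so (3) implies (4). Clearly (4) implies (1).

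Assume (1). As $t\to0$, $t^{-H}(X_t-x_0)$ converges in law to $\sigma(x_0)B_1$, and $\sigma(x_0)\neq0$. The same holds in the second model, so $H=\wt H$. Propositions \ref{energy} and \ref{kernel} give $K=\wt K$. After rotating the noise we may assume that $\sigma=\wt\sigma$. It remains to show that $\beta=\wt b-b$ vanishes. Put $\beta_0=U^+\beta$.

\medskip\noindent
{\bf Step 1 ($\beta$ is horizontal).} Let $\phi$ be a smooth horizontal path starting at $x_0$, and let $\lambda$ be as in (\ref{quadratic}). Proposition \ref{orthogonality} applies to $p=U^+(\phi)^\top\lambda$, because $\sigma(\phi)^\top p=S^\top\lambda$. It gives
\begin{equation}\label{driftidentity}
\langle\lambda,\beta_0(\phi)\rangle=0.
\end{equation}
It also applies after adding $\one_J(\beta-U\beta_0)(\phi)$ to $p$, since $\sigma(\phi)^\top$ annihilates this term. Subtracting the two identities gives $\int_J|(\beta-U\beta_0)(\phi_t)|^2dt=0$. Such paths reach every point, so $\beta=U\beta_0$ on $\R^d$.

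\medskip\noindent
{\bf Step 2 ($\beta_0$ vanishes).} Fix $y$, and use Section \ref{probes} with $x=x_0$ and $t_0=-1$. Define
\[
\mathfrak q(\eta,\delta)=\langle\Sigma_\eta^{-1}F_+,\beta_0(\phi^\eta)\rangle=\xi_+\cdot\beta_0(y)\int\nu_\delta+\langle\Sigma_\eta^{-1}R_+,\beta_0(\phi^\eta)\rangle.
\]
This has a limit $\mathfrak q(\eta)$ as $\delta\to0$, uniformly in $\eta\in[0,1/4]$. By (S1), $\one_J\beta_0(\phi^\eta)\to\one_J\beta_0(y)$ in $\cV$ as $\eta\to0$. As in (\ref{interchange}), it follows that $\mathfrak q(\eta)\to\mathfrak q(0)$.

For $\eta>0$, add $\tau_+F_+$ to the control of $\phi^\eta$, as in Section \ref{proofkernel}. The starting point remains $x_0$, so (\ref{driftidentity}) holds for all small $\tau_+$. Differentiating it with (\ref{firstvariation}) gives
\[
\mathfrak q(\eta,\delta)=\langle\Sigma_\eta^{-1}e_+,\beta_0(\phi^\eta)\rangle-\langle\psi_\delta\lambda,\one_JD\beta_0(y)U(y)\xi_+\rangle.
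\]
By Lemma \ref{boundary}, the right-hand side tends to zero with $\delta$. Hence $\mathfrak q(\eta)=0$ for $\eta>0$, and so $\mathfrak q(0)=0$.

Finally we compute $\mathfrak q(0)$. Since $\phi^0=y$ on $(-1,1]$, we have $\Sigma_0=\one_JQ$ on $\cH_J$. The function $Q((1-t^2)_+^{-\alpha})$ is a positive constant on $(-1,1)$. This is the identity behind the fundamental martingale of fBm \cite{NVV99}. Therefore, for some $c>0$,
\[
\mathfrak q(0,\delta)=c\,\xi_+\cdot\beta_0(y)\int_{1-\delta}^1f_\delta(t)(1-t)^{-\alpha}(1+t)^{-\alpha}dt.
\]
By the composition rule for fractional integrals,
\[
\int_{1-\delta}^1f_\delta(t)(1-t)^{-\alpha}dt=\Gamma(1-\alpha)\int\zeta_\delta=\Gamma(1-\alpha).
\]
By scaling, the same integral with $|f_\delta|$ does not depend on $\delta$. Hence
\[
\mathfrak q(0)=c\,2^{-\alpha}\Gamma(1-\alpha)\,\xi_+\cdot\beta_0(y).
\]
Since $\xi_+$ and $y$ are arbitrary, $\beta_0=0$, and thus $b=\wt b$.\hfill$\Box$

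\subsection{Proof of Proposition \ref{estimation}}

Put
\[
d_n(\theta)^2=\sum_{j\leq n}4^{-j}|\mu_j(\theta)-\mu_j(\theta_0)|^2,\qquad Z_N^2=\sum_{j\geq1}4^{-j}|\widehat\mu_j-\mu_j(\theta_0)|^2.
\]
Since $|G_j|=1$, we have $\E(Z_N^2)\leq1/N$, and $Z_N\to0$ almost surely. By the triangle inequality and the definition of the estimator,
\begin{equation}\label{contrast}
d_n(\widehat\theta_{N,n})\leq2Z_N.
\end{equation}
The family is bounded in $C_b^\infty$, so all derivatives of the coefficients are continuous in $\theta$ for locally uniform convergence. By (R1) and localization, each $\mu_j$ is continuous. The sequence $(\mu_j(\theta))_j$ determines the law of $X$, and hence $(b_\theta,K_\theta)$ by Theorem \ref{main}.

\medskip\noindent
(1) By (\ref{contrast}), almost surely every limit point $\theta$ of the estimators satisfies $\mu_j(\theta)=\mu_j(\theta_0)$ for all $j$. So $(b_\theta,K_\theta)=(b_{\theta_0},K_{\theta_0})$. The claim follows from the compactness of $\Theta$.

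\medskip\noindent
(2) The $\mu_j$ now separate the points of $\Theta$, and they are continuously differentiable by (R1). Let $\Theta_*$ be the open set of interior points at which the gradients of their real and imaginary parts span $\R^{d'}$.

We claim that $\Theta_*$ is dense in the interior. Otherwise, on some open set the span has maximal dimension $r<d'$. Near a point where this maximum is attained, $r$ of the functions are part of a coordinate system, and the gradients of all the others lie in the span of their gradients. On a small coordinate cube, every $\mu_j$ then depends on those $r$ coordinates only. This contradicts the separation of points.

Let $\theta_0\in\Theta_*$. For some $n_1$ and $c>0$, we have $d_{n_1}(\theta)\geq c|\theta-\theta_0|$ on an open neighborhood of $\theta_0$. The increasing open sets $\{d_n>0\}$ cover the compact complement of this neighborhood. So there are $n_0$ and $c'>0$ such that $d_n(\theta)\geq c'|\theta-\theta_0|$ on all of $\Theta$ for $n\geq n_0$. By (\ref{contrast}), the risk is at most $4/(c'^2N)$.\hfill$\Box$

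\begin{thebibliography}{99}
\bibitem{ABP26} P. R. Alonso-Martin, H. Boedihardjo and A. Papavasiliou. Statistical inference for fractional diffusions. arXiv:2604.03722, 2026.
\bibitem{ACM25} C. Amorino, L. Coutin and N. Marie. Fixed-point estimation of the drift parameter in stochastic differential equations driven by rough multiplicative fractional noise. arXiv:2507.09787, 2025.
\bibitem{BOZ15} F. Baudoin, C. Ouyang and X. Zhang. Varadhan estimates for rough differential equations driven by fractional Brownian motions. \emph{Stochastic Process. Appl.} 125, 2015.
\bibitem{B84} P. Baxendale. Brownian motions in the diffeomorphism group I. \emph{Compositio Math.} 53, 1984.
\bibitem{CLL13} T. Cass, C. Litterer and T. Lyons. Integrability and tail estimates for Gaussian rough differential equations. \emph{Ann. Probab.} 41, 2013.
\bibitem{CM21} F. Comte and N. Marie. Nonparametric estimation for i.i.d. paths of fractional SDE. \emph{Stat. Inference Stoch. Process.} 24, 2021.
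\bibitem{CQ02} L. Coutin and Z. Qian. Stochastic analysis, rough path analysis and fractional Brownian motions. \emph{Probab. Theory Related Fields} 122, 2002.
\bibitem{DZ98} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd edition. Springer, 1998.
\bibitem{ELL99} K. D. Elworthy, Y. Le Jan and X.-M. Li. \emph{On the Geometry of Diffusion Operators and Stochastic Flows}. Lecture Notes in Math. 1720, Springer, 1999.
\bibitem{E81} G. I. Eskin. \emph{Boundary Value Problems for Elliptic Pseudodifferential Equations}. Amer. Math. Soc., 1981.
\bibitem{FL10} R. L. Frank and E. H. Lieb. Inversion positivity and the sharp Hardy--Littlewood--Sobolev inequality. \emph{Calc. Var. Partial Differential Equations} 39, 2010.
\bibitem{FV10} P. Friz and N. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
\bibitem{GSU20} T. Ghosh, M. Salo and G. Uhlmann. The Calder\'on problem for the fractional Schr\"odinger equation. \emph{Anal. PDE} 13, 2020.
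\bibitem{HR23} E. M. Haress and A. Richard. Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise. arXiv:2306.16272, 2023.
\bibitem{I00} A. Inoue. Asymptotics for the partial autocorrelation function of a stationary process. \emph{J. Anal. Math.} 81, 2000.
\bibitem{M23} N. Marie. On a computable Skorokhod's integral based estimator of the drift parameter in fractional SDE. arXiv:2301.05341, 2023.
\bibitem{MS06} A. Millet and M. Sanz-Sol\'e. Large deviations for rough paths of the fractional Brownian motion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.
\bibitem{NVV99} I. Norros, E. Valkeila and J. Virtamo. An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. \emph{Bernoulli} 5, 1999.
\bibitem{PTV20} F. Panloup, S. Tindel and M. Varvenne. A general drift estimation procedure for stochastic differential equations with additive fractional noise. \emph{Electron. J. Stat.} 14, 2020.
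\bibitem{PL11} A. Papavasiliou and C. Ladroue. Parameter estimation for rough differential equations. \emph{Ann. Statist.} 39, 2011.
\bibitem{S67} R. S. Strichartz. Multipliers on fractional Sobolev spaces. \emph{J. Math. Mech.} 16, 1967.
\end{thebibliography}

\appendix
\section{Summary of key notations}\label{notations}

\noindent{\bf Coefficients.} The two-point function is $K(x,y)=\sigma(x)\sigma(y)^\top$, and $a(x)=K(x,x)=U(x)U(x)^\top$. The normalized versions of $\sigma$ and $K$ are $L=U^+\sigma$ and $C(x,y)=L(x)L(y)^\top$.

\medskip\noindent{\bf Noise.} With $\alpha=H-1/2$, integrands belong to $\cH=\dot H^{-\alpha}$ and controls belong to $\cV=\dot H^\alpha$. The covariance operator is $Q=|D|^{-2\alpha}$.

\medskip\noindent{\bf Paths.} For $\dot\phi=U(\phi)u$, we write $S=\one_JL(\phi)$, $\Sigma=SQS^\top$, $\lambda=\Sigma^{-1}u$ and $v=QS^\top\lambda$. The energy is $I(\phi)=\frac12\langle u,\lambda\rangle$.

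\medskip\noindent{\bf Small parameters.} The time scale of the large deviations is $\eps$. The amplitude and width of a boundary perturbation are $\tau$ and $\delta$. The duration of the transit from $x$ to $y$ is $\eta$. They tend to zero in this order.

\end{document}
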